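# The price of tuning several kernels for ridge regression and gradient descent in fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-design regression with Gaussian noise of known variance $\sigma^2$ when the kernel has to be chosen among all non-negative combinations of $q$ given kernels. Nothing is assumed about the regression function or the Gram matrices, which need not commute. Let $\sigma^2R/n$ be the risk, in empirical norm, of the best weights and the best amount of regularization. For kernel ridge regression we prove an oracle inequality with leading constant one and a remainder of order $(\sigma^2/n)\,q\log(2+R/q)$. For gradient descent, aggregating slightly modified iterates gives a remainder of order $(\sigma^2/n)\,q\log(2q+R)$. For $2\le q\le R$, both orders are optimal in the worst case over kernels and sample sizes.

**Keywords.** Non-parametric regression, multiple kernels, oracle inequalities, early stopping.

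## 1 Introduction

A kernel estimator of a regression function depends on two choices: the reproducing kernel Hilbert space (RKHS) and the amount of regularization. For an iterative algorithm the second choice is a stopping time. The discrepancy principle [2] and its smoothed versions [1, 3, 4] make this choice from the data, once the kernel is fixed.

Averyanov and Celisse [1] state an oracle inequality with an $\mathcal O(1/n)$ remainder for gradient descent and kernel ridge regression. They close on two limitations: the regression function must belong to a known RKHS, and the eigenvalues must decay polynomially. We ask what becomes of the $\mathcal O(1/n)$ remainder when both assumptions are dropped. The usual way to leave the RKHS open is to work with a kernel $w_1\mathbb K_1+\dots+w_q\mathbb K_q$ whose weights are unknown. This is the setting of multiple kernel learning [5], of splines with several smoothing parameters [6] and of linear mixed models.

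Three lines of work bear on the question.

The first treats *ordered* smoothers, which commute and form a chain. Kneip [7] proved that Mallows' criterion tunes them at a cost that does not involve $n$. Bellec and Yang [8] obtained leading constant one with remainder $\mathcal O(\sigma^2/n)$. They can also select one kernel out of $q$, but their result does not cover combinations of kernels.

The second aggregates $M$ linear smoothers at the price $\sigma^2\log(M)/n$ [9, 10]. To use it one must discretize the weights, and the bound then depends on the grid.

The third addresses several kernels directly, through penalized selection [11, 12] or sparsity [13]. The remainders in [11, 12] contain powers of $\log n$, while [13] compares with a bound on the risk rather than with the best risk itself.

We know of no earlier bound that is free of $n$ for the whole cone of weights of non-commuting kernels, even when $q=2$.

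This paper determines the worst-case price up to universal constants, for fixed design, empirical norm and Gaussian noise of known variance. In units of $\sigma^2/n$, and for an oracle risk $R\ge q\ge2$, the price is

- $q\log(2R/q)$ for kernel ridge regression;
- $q\log R$ for gradient descent.

Thus the cost-free tuning of [8] fails already for two kernels. If a leading constant 2 is allowed, the $\mathcal O(1/n)$ remainder of [1] is attainable without any assumption on the kernels or the signal. For large $q$ its optimal order is $q/n$ for ridge regression and $q\log(q)/n$ for gradient descent. Unlike the discrepancy principle, the rules analysed here are not sequential, and we make no claim about their computational cost.

Section 2 fixes the model and the filters. Section 3 states the results, and Section 4 proves them.

## 2 Statistical framework

The design points $x_1,\dots,x_n$ are fixed and distinct. We observe
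$$Y=F^*+\sigma\epsilon,\qquad F^*=(f^*(x_i))_{i\le n},\qquad \epsilon\sim\mathcal N(0,I_n),$$
where $\sigma>0$ is known and $f^*$ is arbitrary. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_n^2=|\cdot|^2/n$, and $\|\cdot\|_F$, $\|\cdot\|$ for the Frobenius and operator norms. The letters $C,c$ denote positive universal constants.

Given kernels $\mathbb K_1,\dots,\mathbb K_q$, let $K_j=(\mathbb K_j(x_a,x_b)/n)_{a,b}$. These are arbitrary positive semi-definite matrices. Put
$$K_w=\sum_{j=1}^q w_jK_j,\qquad w\in[0,\infty)^q .$$
A *smoother* is a symmetric matrix $A$ with $0\preceq A\preceq I$, and it defines the estimator $AY$. The two filters of [1] give two families of smoothers.

- Kernel ridge regression (KRR): $\mathcal A_{\rm KRR}=\{K_w(I+K_w)^{-1}\}$. The ridge parameter is absorbed in $w$.
- Gradient descent (GD): $\mathcal A_{\rm GD}=\{I-(I-\alpha K_w)^t\}$, where $t\ge1$ is an integer and the step size $\alpha>0$ satisfies $\alpha K_w\preceq I$.

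We measure the risk in units of $\sigma^2/n$:
$$r(A)=\frac n{\sigma^2}\,\mathbb E\|AY-F^*\|_n^2=\frac{|F^*-AF^*|^2}{\sigma^2}+\|A\|_F^2,\qquad R(\mathcal A)=\inf_{A\in\mathcal A}r(A).$$

## 3 Main results

### 3.1 Previous selection rules

We use two known rules. Let $\bar{\mathcal A}$ be the closure of a family of smoothers, which is compact.

Mallows' rule [14] returns $\hat F_M=\hat AY$, where $\hat A$ is a measurable minimizer over $\bar{\mathcal A}$ of
$$|Y-AY|^2+2\sigma^2\operatorname{tr}A .$$

The $Q$-aggregate [8, 10] returns $\hat F_Q=F_{\hat\pi}$. Here $F_\pi=\int AY\,\pi(dA)$, and $\hat\pi$ minimizes
$$\tfrac12|Y-F_\pi|^2+\int\Big(\tfrac12|Y-AY|^2+2\sigma^2\operatorname{tr}A\Big)\pi(dA)\tag{1}$$
over probability measures on $\bar{\mathcal A}$. The vector $\hat F_Q$ is unique by strict convexity.

For ridge regression with one kernel, the risks of these rules are at most $(\sqrt R+C)^2$ and $R+C$ respectively [7, 8].

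### 3.2 Sums of kernels

**Theorem 3.1.** *Let $n$, $q$, the kernels and $f^*$ be arbitrary, and let $R=R(\mathcal A_{\rm KRR})$. The two rules applied to $\mathcal A_{\rm KRR}$ satisfy*
$$\mathbb E\|\hat F_Q-F^*\|_n^2\le\frac{\sigma^2}n\Big[R+Cq\log\Big(2+\frac Rq\Big)\Big],$$
$$\mathbb E\|\hat F_M-F^*\|_n^2\le\frac{\sigma^2}n\Big[\sqrt R+C\sqrt{q\log(2+R/q)}\Big]^2 .$$
*In particular, for either estimator $\hat F$,*
$$\mathbb E\|\hat F-F^*\|_n^2\le2\inf_{A\in\mathcal A_{\rm KRR}}\mathbb E\|AY-F^*\|_n^2+\frac{C\sigma^2q}n .\tag{2}$$

We give two applications.

*Additive models.* Suppose $f^*=f_1+\dots+f_q$, with $f_j$ in the RKHS $\mathcal H_j$ of $\mathbb K_j$. Let $\mathcal N_j(\lambda)=\operatorname{tr}K_j(K_j+\lambda I)^{-1}$. At $w_j=1/\lambda_j$, the squared bias is at most $F^{*\top}(I+K_w)^{-1}F^*/n\le\sum_j\lambda_j\|f_j\|_{\mathcal H_j}^2$. Also $\|A\|_F^2\le\operatorname{tr}A\le\sum_j\mathcal N_j(\lambda_j)$. Hence, for every design,
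$$\mathbb E\|\hat F-F^*\|_n^2\le2\sum_{j=1}^q\inf_{\lambda>0}\Big[\lambda\|f_j\|^2_{\mathcal H_j}+\frac{\sigma^2}n\mathcal N_j(\lambda)\Big]+\frac{C\sigma^2q}n .$$

*Mixed models.* Suppose $F^*$ is random, centred and independent of $\epsilon$, with covariance $\sigma^2K_w$. The best linear predictor, which knows $w$, has risk $\sigma^2\nu/n$, where $\nu=\operatorname{tr}K_w(I+K_w)^{-1}$. By Jensen's inequality, the risk of $\hat F_Q$ exceeds this by at most $C\sigma^2q\log(2+\nu/q)/n$.

### 3.3 Gradient descent and polynomial families of kernels

The next result allows a nonlinear dependence on the hyperparameters. Let $K_\theta$ be a symmetric matrix whose entries are polynomials of degree at most $d\ge1$ in $\theta\in\mathbb R^q$. Let $\Theta$ be any non-empty set on which $K_\theta\succeq0$. Sums of kernels correspond to $d=1$. Products of such sums, and polynomial kernels with a learned metric, are further examples.

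For $\theta\in\Theta$, both filters have the form $A=I-\rho(K)$:

- for KRR, $K=\beta K_\theta$ with $\beta>0$, and $\rho(x)=1/(1+x)$;
- for GD, $K=\beta K_\theta$ with $\beta=\alpha t$ and $\alpha K_\theta\preceq I$, and $\rho(x)=(1-x/t)^t$.

Let $L$ be the smallest positive integer such that $K$ has at most $L$ eigenvalues greater than $L$, and none in $(L,L+1)$. Let $\Pi$ be the spectral projection of $K$ on $[0,L]$. The *completed* smoother
$$A^+=I-\rho(K)\Pi$$
fits exactly the few directions that $A$ has already almost fitted.

**Theorem 3.2.** *Let $\mathcal A$ be the GD or the KRR family of $(K_\theta)_{\theta\in\Theta}$, and let $R=R(\mathcal A)$. For all $n$ and $f^*$, the two rules applied to $\{A^+\}$ satisfy*
$$\mathbb E\|\hat F_Q-F^*\|_n^2\le\frac{\sigma^2}n\Big[R+Cq\log\big(d(2q+R)\big)\Big],$$
$$\mathbb E\|\hat F_M-F^*\|_n^2\le\frac{\sigma^2}n\Big[\sqrt R+C\sqrt{q\log(d(2q+R))}\Big]^2 .$$
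*In particular, both risks are at most $(\sigma^2/n)\,[\,2R+Cq\log(2dq)\,]$.*

The oracle in this theorem is that of the original algorithm. For GD it chooses the kernel, the step size and the stopping time.

### 3.4 Lower bounds

**Theorem 3.3.** *Let $2\le q\le k$ be integers.*

*(i) If $n\ge2k$, there are $q$ kernels with the following property. For every estimator $\hat F$, some $f^*$ with $R=R(\mathcal A_{\rm KRR})\le k+1$ satisfies*
$$\mathbb E\|\hat F-F^*\|_n^2\ge\frac{\sigma^2}n\big[R+c\,q\log(2k/q)\big].$$

*(ii) If $n\ge qk$, there are $q$ kernels with the following property. For every estimator $\hat F$, some $f^*$ with $R=R(\mathcal A_{\rm GD})\le k+1$ satisfies*
$$\mathbb E\|\hat F-F^*\|_n^2\ge\frac{\sigma^2}n\big[R+c\,q\log k\big].$$

On the class $\{R\le k+1\}$, these bounds match Theorem 3.1 and Theorem 3.2 with $d=1$. For $q=2$ and $k=\lfloor n/2\rfloor$, part (i) shows that leading constant one can cost $\sigma^2\log(n)/n$. For $k=q$, part (ii) shows that no estimator satisfies the analogue of (2) for gradient descent, whatever the universal constants.

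## 4 Proofs

By scaling we take $\sigma=1$, and we write $f=F^*$. The notation $a\lesssim a'$ means $a\le Ca'$. A set is $\delta$-separated if distinct points are at distance at least $\delta$.

We never discretize the weights. We bound instead the entropy of the fits $Av$ of one fixed vector $v$, and show that this is enough.

### 4.1 From the entropy of the fits to oracle inequalities

Let $b\ge1$. We say that a family of smoothers $\mathcal A$ has property $(E_b)$ if the following holds for all $k\ge1$, $v\in\mathbb R^n$, $G>0$ and $\eta\in(0,1]$. Every $\eta G$-separated subset of
$$\{Av:\ A\in\mathcal A,\ \|A\|_F^2\le k,\ \min(|Av|,|v-Av|)\le G\}\tag{3}$$
has at most $\big(b(2+k/q)/\eta\big)^{Cq}$ points.

The set (3) is then covered by that many balls of radius $\eta G$. The property passes to $\bar{\mathcal A}$ with a larger constant, as one sees by doubling $k$ and $G$.

Put $H(x)=q\log(b(2+x/q))$. We shall use $q\lesssim H(x)$, $H(Cx)\lesssim H(x)$, and
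$$H(x+y)\le H(x)+q\log(1+y/q)\le H(x)+\delta y+q\log(1/\delta),\qquad 0<\delta\le1.\tag{4}$$

**Proposition 4.1.** *If $\mathcal A$ has property $(E_b)$ and $R=R(\mathcal A)$, then*
$$\mathbb E|\hat F_Q-f|^2\le R+CH(R),\qquad \mathbb E|\hat F_M-f|^2\le\big(\sqrt R+C\sqrt{H(R)}\big)^2 .$$

*Proof.* Choose $A_*\in\bar{\mathcal A}$ with $r(A_*)=R$. Let $\hat A\in\bar{\mathcal A}$ be any measurable function of $\epsilon$, and put $\Delta=\hat A-A_*$, so that $\|\Delta\|\le1$. Define
$$W^2=\mathbb E|\Delta Y|^2,\qquad U^2=\mathbb E\big[|\Delta f|^2+|\Delta\epsilon|^2+\|\Delta\|_F^2\big],\qquad h=H(R+U^2).$$
Steps 1 to 3 prove that
$$\mathbb E[\langle\epsilon,\Delta Y\rangle-\operatorname{tr}\Delta]\lesssim W\sqrt{H(R+W^2)}+H(R+W^2).\tag{5}$$

*Step 1: an entropy inequality.* Let $\xi$ be standard Gaussian. Let $X$ be a discrete random vector, possibly dependent on $\xi$, with mass function $p$ and Shannon entropy $\operatorname{Ent}(X)$. For every real $\lambda$,
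$$\mathbb E\big[p(X)e^{\lambda\langle\xi,X\rangle-\lambda^2|X|^2/2}\big]\le\sum_xp(x)=1 .$$
Jensen's inequality and optimization in $\lambda$ give
$$|\mathbb E\langle\xi,X\rangle|^2\le2\operatorname{Ent}(X)\,\mathbb E|X|^2.\tag{6}$$
This is a form of the selection bias bound of [15]. We chain it, as in [16].

*Step 2: chaining.* Let $\epsilon'$ be an independent copy of $\epsilon$. Let $(\xi,v)$ be one of the pairs
$$(\epsilon,f),\qquad\Big(\frac{\epsilon-\epsilon'}{\sqrt2},\frac{\epsilon+\epsilon'}{\sqrt2}\Big).$$
In both cases $\xi$ is standard Gaussian and independent of $v$, and $\mathbb E|\Delta v|^2\le U^2$. We claim that
$$|\mathbb E\langle\xi,\Delta^pv\rangle|\lesssim U\sqrt h+h,\qquad p=1,2.\tag{7}$$

Put
$$g=\min(|\hat Av|,|v-\hat Av|)+|\Delta v|+\|\hat A\|_F+\sqrt q .$$
For the first pair, $|f-\hat Af|\le\sqrt R+|\Delta f|$. For the second, $|\hat Av|\le|A_*v|+|\Delta v|$ and $\mathbb E|A_*v|^2\le R$. Hence $\mathbb Eg^2\lesssim R+U^2+q$ in both cases.

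Let $J=\lceil\log_2(g/\sqrt q)\rceil\ge0$ and $G=2^J\sqrt q\ge g$. By Jensen's inequality, the quantity $h_v=q(\log(2b)+\mathbb E[J\mid v])$ satisfies $\mathbb Eh_v\lesssim h$.

Now condition on $v$. For $i\ge0$ and each value of $J$, apply $(E_b)$ with $k=G^2$ and $\eta=2^{-i-J}$. We obtain an approximation $X_i^{(1)}$ of $\Delta v$ with error at most $2^{-i}\sqrt q$. Given $J$, the logarithm of its number of values is $\lesssim q(\log(2b)+J+i)$.

Since $|X_i^{(1)}|\le G$, we may apply $(E_b)$ again, to each value of $X_i^{(1)}$, and approximate $\Delta X_i^{(1)}$ with the same accuracy. This gives $X_i^{(2)}$ with $|X_i^{(2)}-\Delta^2v|\le2^{1-i}\sqrt q$.

A non-negative integer variable $J$ has entropy at most $(1+\mathbb EJ)\log2$. Therefore $X_i^{(p)}$ has entropy $\lesssim h_v+qi$ given $v$. Apply (6) to each term of
$$\Delta^pv=X_0^{(p)}+\sum_{i\ge1}\big(X_i^{(p)}-X_{i-1}^{(p)}\big).$$
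This yields
$$\big|\mathbb E[\langle\xi,\Delta^pv\rangle\mid v]\big|\lesssim\Big(\mathbb E[|\Delta v|^2\mid v]^{1/2}+\sqrt q\Big)\sqrt{h_v}+\sum_{i\ge1}2^{-i}\sqrt{q(h_v+qi)} .$$
Integrating over $v$ and using the Cauchy–Schwarz inequality proves (7).

*Step 3: decoupling.* The matrix $\Delta^p$ is symmetric and independent of $\epsilon'$. So, for the second pair $(\xi,v)$,
$$\mathbb E[\epsilon^\top\Delta^p\epsilon-\operatorname{tr}\Delta^p]=\mathbb E[\epsilon^\top\Delta^p\epsilon-\epsilon'^\top\Delta^p\epsilon']=2\,\mathbb E\langle\xi,\Delta^pv\rangle .$$
By (7) with $p=1$, the left side of (5) is $\lesssim U\sqrt h+h$.

By (7) with $p=2$, the same bound holds for $|\mathbb E\langle\Delta f,\Delta\epsilon\rangle|$ and for $\big|\mathbb E|\Delta\epsilon|^2-\mathbb E\|\Delta\|_F^2\big|$. Expanding $W^2$ gives $U^2\le2W^2+C(U\sqrt h+h)$, and so $U^2\lesssim W^2+h$.

Inequality (4) with a small $\delta$ now gives $U^2\lesssim W^2+H(R)$. A second use of (4) gives $h\lesssim H(R+W^2)$. This proves (5). Combining (5) with (4), we also have
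$$2\,\mathbb E[\langle\epsilon,\Delta Y\rangle-\operatorname{tr}\Delta]\le W^2/4+CH(R).\tag{8}$$

*Step 4: the aggregate.* We follow the basic inequality of [10]. The criterion (1) is quadratic along the segment from $\hat\pi$ to the point mass at $A_*$, and minimal at $\hat\pi$. Its value at that point mass therefore exceeds the minimum by at least $\frac12|\hat F_Q-A_*Y|^2$. Substitute $Y=f+\epsilon$ and use the identity
$$\int|AY-z|^2\hat\pi(dA)=|\hat F_Q-z|^2+\int|AY-\hat F_Q|^2\hat\pi(dA)$$
for $z=f$ and $z=A_*Y$. We find
$$|\hat F_Q-f|^2-|A_*Y-f|^2\le\max_{A\in\bar{\mathcal A}}\Big\{2\langle\epsilon,(A-A_*)Y\rangle-2\operatorname{tr}(A-A_*)-\tfrac12|(A-A_*)Y|^2\Big\}.$$
Take for $\hat A$ a measurable maximizer and apply (8). This is the first assertion.

*Step 5: Mallows' rule.* Let $\hat A$ be Mallows' choice and $S=\mathbb E|\hat F_M-f|^2$. By the definition of $\hat A$,
$$S\le R+2\,\mathbb E[\langle\epsilon,\Delta Y\rangle-\operatorname{tr}\Delta].$$
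Moreover $W^2\le2S+2R$. So (8) gives $S\le3R+CH(R)$. Consequently $W^2\lesssim R+H(R)$ and $H(R+W^2)\lesssim H(R)$. Then (5) gives $S\le R+C\sqrt{RH(R)}+CH(R)$. ∎

By (4), both risks in Proposition 4.1 are at most $2R+Cq\log(2b)$. It remains to establish $(E_1)$ for Theorem 3.1 and $(E_{dq})$ for Theorem 3.2.

### 4.2 Solutions of small linear systems

**Lemma 4.2.** *Let $\Omega\subset\mathbb R^p$ be a compact box with non-empty interior, and let*
$$x(w)=a(w)+B(w)M(w)^{-1}c(w)\in\mathbb R^n .$$
*Assume that $M$ is $\ell\times\ell$ and invertible on $\Omega$, and that the entries of $a,B,M,c$ are polynomials of degree at most $D\ge1$. For $\eta\in(0,1]$, an $\eta G$-separated subset of $x(\Omega)$ that lies in a ball of radius $G$ has at most $\big(D(2+\ell/p)/\eta\big)^{Cp}$ points.*

We count sign patterns, in the manner of Warren [17]. Clearing denominators would give $\ell$ in place of $\ell/p$, and hence a spurious $\log q$ in (2). To avoid this we use the multihomogeneous Bézout theorem [18], in the following form.

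*Split the unknowns of a square polynomial system into groups of sizes $n_1,n_2,n_3$. If equation $i$ has degree at most $d_{ij}$ in group $j$, then the number of isolated complex solutions is at most the coefficient of $\alpha_1^{n_1}\alpha_2^{n_2}\alpha_3^{n_3}$ in $\prod_i\sum_jd_{ij}\alpha_j$.*

*Proof of Lemma 4.2.* We may assume that the ball is the unit ball and that the subset has $N\ge2$ points.

For two of these points $x,x'$, the angle between $(x,1)$ and $(x',1)$ is at least $\eta/2$. A Gaussian linear form on $\mathbb R^{n+1}$ gives them opposite signs with probability at least $\eta/(2\pi)$. By a union bound, there are $s\lesssim\eta^{-1}\log N$ affine functions that give the $N$ points distinct sign vectors without zeros. Composing them with $x(\cdot)$, we get functions
$$h_i(w)=a_i(w)+B_i(w)M(w)^{-1}c(w),\qquad i\le s .$$
By continuity they realize $N$ strict sign vectors in the interior $O$ of $\Omega$. Append to them the $2p$ affine functions whose positivity defines $O$.

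Choose small thresholds $t_i>0$. For each of the $N$ sign vectors $\chi$, the set
$$\{w\in O:\ \chi_ih_i(w)\ge t_i\ \text{ for all }i\}$$
is non-empty and compact, and these sets are disjoint. On each of them, maximize one and the same linear form $\langle e,w\rangle$.

By Sard's theorem we can choose $(t_i)$ and $e$ so that the following two statements hold for all index sets $I$ and all signs:

- $(\chi_it_i)_{i\in I}$ is a regular value of $h_I=(h_i)_{i\in I}$;
- $((\chi_it_i)_{i\in I},e)$ is a regular value of $\Psi_I(w,\lambda)=\big(h_I(w),\sum_{i\in I}\lambda_i\nabla h_i(w)\big)$.

At a maximizer, the set $I$ of active constraints then has $j\le p$ elements. The Lagrange conditions give a non-degenerate solution of $\Psi_I=((\chi_it_i)_{i\in I},e)$.

Introduce unknowns $y,z\in\mathbb R^\ell$. This solution corresponds to a solution of the polynomial system
$$My=c,\qquad a_i+B_iy=\chi_it_i\ \ (i\in I),\qquad M^\top z=\sum_{i\in I}\lambda_iB_i^\top,$$
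$$\nabla_w\Big[\sum_{i\in I}\lambda_i(a_i+B_iy)+z^\top(c-My)\Big]=e .$$
It is isolated over $\mathbb C$. Indeed, $M$ is invertible nearby, so $y$ and $z$ are holomorphic functions of $(w,\lambda)$, and the Jacobian of $\Psi_I$ is invertible.

Use the groups $w$, $y$ and $(\lambda,z)$. There are $\ell+j$ equations of degrees at most $(D,1,0)$, then $\ell$ of degrees at most $(D,0,1)$, and $p$ of degrees at most $(D,1,1)$. In the Bézout product, choose the $p$ factors that contribute $\alpha_1$. Only the last $p$ factors leave any further choice. The coefficient is therefore at most $(2D)^p\binom{2\ell+2p}p$.

Summing over $I$ and the signs on $I$,
$$N\le\sum_{j\le p}\binom{s+2p}j2^j(2D)^p\binom{2\ell+2p}p\le\big[CD(2+s/p)(2+\ell/p)\big]^p .$$
With $u=p^{-1}\log N$, this gives $e^u/(1+u)\lesssim D(2+\ell/p)/\eta$. The lemma follows. ∎

### 4.3 Proof of Theorem 3.1

Write $A_w=\varphi(K_w)$, where $\varphi(x)=x/(1+x)$. The eigenvectors of $K_w$ move with $w$. The next lemma shows that $e^q$ fixed subspaces nevertheless account for all the large eigenvalues.

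**Lemma 4.3.** *Let $k\ge1$, and let $\mathcal W$ be a finite set of weights with $\|A_w\|_F^2\le k$. Then $\mathcal W$ can be split into at most $e^q$ classes with the following property. For each class there is a subspace $V$ with $\dim V\le Ck$ such that, for every $w$ in the class, the compression of $K_w$ to $V^\perp$ has norm at most $1/2$.*

*Proof.* We proceed in rounds $i=i_0,i_0-1,\dots,8$, where $i_0\ge8$ satisfies $2^{6i_0}k\ge n$. At the start of round $i$, each class carries a subspace $V$ with $\dim V\le2^{6i}k$. Initially there is one class, and $V=\mathbb R^n$.

Fix a class, and denote compression to $V$ by a superscript. Define the degrees of freedom of kernel $j$ by
$$\tau_j(w)=\operatorname{tr}\big[2^iw_jK_j^V(I+2^iK_w^V)^{-1}\big]\ge0 .$$
Compression does not increase the ordered eigenvalues, and $\varphi(2^ix)\le2^i\varphi(x)$. By the Cauchy–Schwarz inequality,
$$\sum_j\tau_j(w)=\operatorname{tr}\varphi(2^iK_w^V)\le2^i\sqrt{k\dim V}\le T:=2^{4i}k .$$

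Split the class according to the integer vector $\big(\lfloor q\tau_j(w)/(2^iT)\rfloor\big)_{j\le q}$. Its entries sum to at most $m=\lfloor q2^{-i}\rfloor$. The number of subclasses is thus at most
$$\binom{q+m}m\le\exp\big(q2^{-i}\log(e(1+2^i))\big).\tag{9}$$

Let $\bar w$ be the coordinatewise maximum of a subclass. For each $j$, pick a member $w$ with $w_j=\bar w_j$. Since $K^V_{\bar w}\succeq K^V_w$ and inversion reverses this order, we have $\tau_j(\bar w)\le\tau_j(w)$. No commutativity is needed here.

Within the subclass each $\tau_j$ varies by at most $2^iT/q$. Hence
$$\operatorname{tr}\varphi(2^iK_{\bar w}^V)=\sum_j\tau_j(\bar w)\le T+2^iT\le2^{5i+1}k .$$
Let $V'\subset V$ be spanned by the eigenvectors of $K_{\bar w}^V$ with eigenvalue above $2^{-i}$. Then $\dim V'\le2^{5i+2}k\le2^{6(i-1)}k$, because $i\ge8$. For every member $w$ of the subclass, the compression of $K_w\preceq K_{\bar w}$ to $V\ominus V'$ has norm at most $2^{-i}$. We carry $V'$ to the next round.

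After the last round, $\dim V\le2^{42}k$, and the product of the bounds (9) is at most $e^q$. Decompose $x\in V^\perp$ as $\sum_ix_i$ along the orthogonal pieces removed in the successive rounds. Then
$$|K_w^{1/2}x|\le\sum_{i\ge8}2^{-i/2}|x_i|\le\Big(\sum_{i\ge8}2^{-i}\Big)^{1/2}|x|\le|x|/\sqrt2 .\qquad∎$$

We now verify $(E_1)$. Take a finite $\eta G$-separated subset of (3), with one weight $w$ for each point.

At the cost of a factor 2, we may assume that the same one of the two inequalities $|v-A_wv|\le G$ and $|A_wv|\le G$ holds for all these weights. Put $c(w)=v$ in the first case and $c(w)=K_wv$ in the second. The vectors
$$y(w)=(I+K_w)^{-1}c(w)$$
are then $\eta G$-separated and have norm at most $G$.

At the cost of a factor $e^q$, we may assume that all the weights lie in one class of Lemma 4.3. Along $V\oplus V^\perp$, write
$$I+K_w=\begin{pmatrix}P&N^\top\\N&I+S\end{pmatrix},\qquad T=\sum_{j<2m}(-S)^j=(I-S^{2m})(I+S)^{-1}.$$
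Define $\tilde y=(\tilde y_1,\tilde y_2)$ by
$$(P-N^\top TN)\,\tilde y_1=c_1-N^\top Tc_2,\qquad\tilde y_2=T(c_2-N\tilde y_1).$$
For every $w\ge0$ we have $T\preceq(I+S)^{-1}$. So $P-N^\top TN$ dominates a Schur complement of $I+K_w$, and is invertible. Thus $\tilde y$ has the form required by Lemma 4.2 on any box in $[0,\infty)^q$, with $p=q$, $\ell\le Ck$ and $D=2m+1$.

For $w$ in the class, $\|S\|\le1/2$. Hence $T^{-1}=I+S+E$, with $0\preceq E\preceq2\cdot4^{-m}I$. Extend $E$ by zero on $V$. Then $\tilde y=(I+K_w+E)^{-1}c$, and
$$|y-\tilde y|=|(I+K_w+E)^{-1}Ey|\le2\cdot4^{-m}G .$$
This error is relative to $G$ and not to $|v|$, which is why the size of the signal plays no role.

Choose $m\lesssim\log(2/\eta)$ so that the error is at most $\eta G/4$. The vectors $\tilde y$ are then $\eta G/2$-separated and have norm at most $2G$. Lemma 4.2 bounds their number by $((2+k/q)/\eta)^{Cq}$. This proves $(E_1)$, and Proposition 4.1 gives the theorem. ∎

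### 4.4 Proof of Theorem 3.2

On the spectrum of $K$, both filters satisfy $0\le\rho(x)\le1/(1+x)$. Completion does not increase the bias, and it increases $\|A\|_F^2$ by at most $2L/(1+L)$. Hence $r(A^+)\le r(A)+2$. By Proposition 4.1, it suffices to prove $(E_{dq})$ for the completed family.

If $\|A^+\|_F^2\le k$, then $K$ has at most $4k$ eigenvalues above 1. One of the intervals $(j,j+1)$ with $4\lceil k\rceil\le j\le8\lceil k\rceil$ is therefore free of eigenvalues, and $L\le16k$. At the cost of a factor $16k$, we fix $L$.

Let $A^+v$ belong to (3). Put $\eta'=\eta/60$ and $m=\lceil CL^3\log(2/\eta)\rceil$, with $C$ large.

*Step 1: replacing the filter by a polynomial.* There is a polynomial $\tilde\rho$ of degree at most $m$ such that
$$|\tilde\rho-\rho|\le\eta'\min(\rho,1-\rho)\quad\text{at the eigenvalues of }K\text{ in }[0,L].\tag{10}$$

For KRR take
$$\tilde\rho(x)=1-\frac x{1+x}\Big[1-\Big(\frac{L-x}{L+1}\Big)^m\Big].$$
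The error is at most $(1-\rho)e^{-m/(L+1)}$, and $\rho\ge1/(1+L)$.

For GD take the truncated binomial expansion
$$\tilde\rho(x)=\sum_{j\le m}\frac{(-x)^j}{j!}\prod_{0\le i<j}(1-is),\qquad s=1/t .$$
It is exact if $t\le m$. If $t>m\ge2L$, the error is at most $xL^me^L/m!$, while $\rho\ge e^{-2L}$ and $1-\rho\ge x/(1+L)$. So (10) holds for both filters.

Let $u=\tilde\rho(K)v$ and $X=K/(L+\frac12)$. At an eigenvalue $x\le L$ of $K$ we have $x/(L+\frac12)\le2(1-\rho(x))$ and $|\tilde\rho(x)|\le2\rho(x)$. Since $\min(|A^+v|,|v-A^+v|)\le G$, we get
$$|\Pi u-(v-A^+v)|\le\eta'G,\qquad|\Pi Xu|\le G':=4G.\tag{11}$$

*Step 2: replacing the projection by a linear system.* We remove the large eigenvalues with a polynomial that vanishes on them, as in the classical analysis of conjugate gradients with outlying eigenvalues. For $y\in\mathbb R^L$ let
$$p_y(x)=1-x^m\sum_{i=0}^{L-1}y_ix^i,\qquad\Phi(y)=|p_y(X)Xu|^2+G'^2|y|^2 .$$
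Let $\hat y$ minimize $\Phi$. We claim that
$$|p_{\hat y}(X)u-\Pi u|\le14\eta'G.\tag{12}$$

Put $\kappa=(2L+2)/(2L+1)$. On the range of $\Pi$, the eigenvalues of $X$ are at most $1/\kappa$. Its other distinct eigenvalues $\xi_1,\dots,\xi_l$, with $l\le L$, are at least $\kappa$.

Let $y^0$ be the coefficient vector of the polynomial of degree less than $l$ that interpolates $x^{-m}$ at $\xi_1,\dots,\xi_l$, with $y^0=0$ if $l=0$. By Newton's formula this polynomial is
$$\sum_{j=0}^{l-1}(-1)^j\,\frac{\mathsf h_{m-1}(\xi_1^{-1},\dots,\xi_{j+1}^{-1})}{\xi_1\cdots\xi_{j+1}}\prod_{i\le j}(x-\xi_i),$$
where $\mathsf h_{m-1}$ is the sum of all monomials of degree $m-1$. There are at most $(m+L)^L$ such monomials. Therefore
$$\sum_i|y_i^0|\le\zeta:=L\,\big(2(m+L)\big)^L\kappa^{-m}\le\eta'^2 ,$$
by the choice of $m$.

The polynomial $p_{y^0}$ vanishes at the $\xi_i$, and is within $\zeta$ of 1 on $[0,1]$. Thus
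$$\Phi(\hat y)\le\Phi(y^0)\le|\Pi Xu|^2+4\zeta G'^2 .$$
In particular $|\hat y|^2\le5$. On $[0,1/\kappa]$ this gives $|1-p_{\hat y}(x)|\le\sqrt{5L}\,x^m\le\zeta x$. Two consequences follow.

First, $|\Pi(I-p_{\hat y}(X))u|\le\zeta G'$.

Second, $|\Pi p_{\hat y}(X)Xu|^2\ge(1-2\zeta)|\Pi Xu|^2$. Subtracting this from the bound on $\Phi(\hat y)$ gives $|(I-\Pi)p_{\hat y}(X)Xu|^2\le6\zeta G'^2$. Since $X\succeq I$ on the range of $I-\Pi$, we obtain $|(I-\Pi)p_{\hat y}(X)u|\le\sqrt{6\zeta}\,G'$.

Adding the two bounds proves (12).

*Step 3: counting.* By (11) and (12), the vector $p_{\hat y}(X)u$ is within $\eta G/4$ of $v-A^+v$.

The vector $\hat y$ solves $L$ normal equations. Their matrix is a Gram matrix plus $G'^2I$, so it is invertible for all real $(\theta,\beta,s)$. All coefficients are polynomials of degree $\lesssim dm$ in these $q+2$ variables. So $p_{\hat y}(X)u$ has the form required by Lemma 4.2, with $p=q+2$, $\ell=L$ and $D\lesssim dm$.

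The set (3) lies in two balls of radius $G$. Its $\eta G$-separated subsets therefore have at most $(2dk/\eta)^{Cq}$ points. This implies $(E_{dq})$. ∎

### 4.5 Proof of Theorem 3.3

*A finite prior.* For $M\ge2$, let $\mathsf x_1,\dots,\mathsf x_M$ be orthogonal vectors in $\mathbb R^M$, each of squared norm $a^2=\log M$. Under the uniform prior on them and standard Gaussian noise, the Bayes risk is $a^2(1-\mathbb EP)$. Here
$$P=\frac{e^{a^2+a\epsilon_1}}{e^{a^2+a\epsilon_1}+\sum_{l\ge2}e^{a\epsilon_l}}$$
is the posterior probability of the true index.

With probability at least $1/4$, we have $\epsilon_1\le0$ and at least half of the other $\epsilon_l$ are non-negative. On this event $P\le M/(M+(M-1)/2)\le4/5$. Hence
$$\text{the Bayes risk is at least }(\log M)/20.\tag{13}$$

*Reduction.* Consider an orthogonal sum $V\oplus W_1\oplus\dots\oplus W_{q'}\subset\mathbb R^n$, where each $W_j$ is a copy of $\mathbb R^M$. Fix $v_0\in V$ and draw
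$$f=v_0+z+(\mathsf x_{l_1},\dots,\mathsf x_{l_{q'}}).\tag{14}$$
The indices $l_j$ are uniform, $z$ is uniform on a cube in $V$, and all are independent.

As the cube grows, the Bayes risk for $z$ tends to $\dim V$. Fix a cube for which it is at least $\dim V-1/200$. Whatever $v_0$ is, the Bayes risk for (14) is then at least
$$\dim V-\frac1{200}+\frac{q'\log M}{20}.$$
It suffices to find $v_0$ and kernels such that $R\le\dim V+1/200$ for every $f$ in (14). Every estimator then has risk at least $R+q'(\log M)/40$ at one such $f$.

*(i) Ridge regression.* Let $q'=\lfloor q/2\rfloor$ and $M=\lfloor k/q'\rfloor\ge\max(2,k/q)$. Take $V=V_1\oplus\dots\oplus V_{q'}$ with $\dim V_j=M$. We place two kernels on each block $V_j\oplus W_j$, and repeat one kernel if $q$ is odd.

Within a block, let $e_1,\dots,e_M$ be an orthonormal basis of $V_j$. Set $\mathsf x_0=0$ and $u_i=e_i+\delta(\mathsf x_i-\mathsf x_{i-1})$. Give $v_0$ the component $\delta^{-1}\sum_ie_i$. The two Gram matrices are
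$$K=\sum_i\Lambda^ie_ie_i^\top,\qquad K'=\sum_i\Lambda^{-i}u_iu_i^\top .$$

For the index $l$, use the weights $(\Lambda^{-l-1/2},\Lambda^{l+1/2})$. As $\Lambda\to\infty$, the ridge smoother converges to the orthogonal projection on
$$\operatorname{span}(u_1,\dots,u_l,e_{l+1},\dots,e_M).$$
This subspace has dimension $M$ and contains $\delta^{-1}\sum_ie_i+\mathsf x_l$. It converges to $V_j$ as $\delta\to0$.

Choose first $\delta$ small and then $\Lambda$ large. The bias is then uniformly small over (14), and the variance is close to $\dim V=q'M\le k$. Since $q'\log M\gtrsim q\log(2k/q)$, part (i) follows.

*(ii) Gradient descent.* Here the same $k$ directions serve all the kernels. Let $q'=q-1$ and $M=k$, and let $V$ have orthonormal basis $e_1,\dots,e_k$. With $q$ and $k$ fixed and $\eta\to0$, put
$$\mu_i=\frac i{2k},\qquad s_l=l\eta,\qquad t=\lceil\eta^{-1/2}\rceil,\qquad\delta=\exp(-\eta^{-1/4}).$$

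The matrix $(s_l/(\mu_i-s_l))_{l,i\le k}$ is a rescaled Cauchy matrix, hence invertible. So there are linear maps $B_j:V\to W_j$ such that
$$\sum_i\frac{s_l}{\mu_i-s_l}B_je_i=\mathsf x_l,\qquad l=1,\dots,k .$$
Their entries are rational functions of $\eta$, so $\|B_j\|$ grows at most polynomially in $1/\eta$.

Let $P_V$ and $P_j$ be the orthogonal projections on $V$ and $W_j$. The $q$ Gram matrices are
$$K_0=\sum_i\mu_ie_ie_i^\top,\qquad K_j=(\delta B_jP_V+P_j)^\top(\delta B_jP_V+P_j),\quad 1\le j\le q' .$$
Take $v_0=\delta^{-1}\sum_ie_i$. For the indices $(l_j)$, use $K=K_0+\sum_js_{l_j}K_j$, step size one and $t$ iterations. This is admissible for small $\eta$, because $\|K_0\|=1/2$ and $\|K-K_0\|=\mathcal O(\eta)$.

All but $k$ eigenvalues of $K$ are $\mathcal O(\eta)$, and $t\eta\to0$. The variance is therefore at most $k+o(1)$.

For the bias, define
$$y_i=e_i+\delta\sum_j\frac{s_{l_j}}{\mu_i-s_{l_j}}B_je_i .$$
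Then $\delta^{-1}\sum_iy_i=f-z$ and $y_i\to e_i$. A direct computation gives
$$Ky_i-\mu_iy_i=\delta^2\sum_j\frac{s_{l_j}\mu_i}{\mu_i-s_{l_j}}B_j^\top B_je_i .$$
The function $x\mapsto(1-x)^t$ is $t$-Lipschitz on $[0,1]$. Hence
$$\delta^{-1}|(I-K)^ty_i|\le\delta^{-1}\Big(1-\frac1{2k}\Big)^t|y_i|+\mathcal O\big(t\delta\max_j\|B_j\|^2\big)\longrightarrow0 .$$
It follows that $(I-K)^t(f-z)\to0$ and $(I-K)^te_i\to0$. So the bias $(I-K)^tf$ tends to zero uniformly over (14). This proves (ii). ∎

**Remark 4.4.** The order $q/n$ in (2) cannot be improved by enlarging the leading constant to $C_1$. Choose $M$ with $(\log M)/20\ge C_1+1$, and let $n\ge q\ge M$. Take $\lfloor q/M\rfloor$ orthogonal blocks, each with the $M$ Gram matrices $\mathsf x_l\mathsf x_l^\top$ and the prior of (13). The oracle risk is at most one per block, so the remainder is at least $\lfloor q/M\rfloor\sigma^2/n$.

**Remark 4.5.** A small number of hyperparameters does not by itself give a bound free of $n$. Add two *penalties* instead of two kernels: $A=(I+w_1S+w_2S^{-1})^{-1}$, with $S=\operatorname{diag}(\Lambda^i)_{i\le n}$. At $w=(\Lambda^{-l-1/2},\Lambda^{l-1/2})$, this smoother tends to the projection on coordinate $l$ as $\Lambda\to\infty$. Under the prior of (13) along the $n$ coordinate axes, the oracle risk is at most $1+o(1)$, while the Bayes risk is at least $(\log n)/20$.

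## 5 Conclusion

In fixed design with Gaussian noise of known variance, an oracle inequality with an $\mathcal O(1/n)$ remainder requires neither a known RKHS nor any decay of the eigenvalues. For combinations of $q\ge2$ kernels and an oracle risk $R\ge q$, we found the worst-case price of leading constant one. It is $q\log(2R/q)$ for ridge regression and $q\log R$ for gradient descent, in units of $\sigma^2/n$.

The results concern the empirical norm only. The rules optimize over the whole family of smoothers, and for gradient descent they use the completed iterates. We do not know whether a rule that is sequential, or that runs in time polynomial in $q$, can reach the same bounds.
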